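# The Memory Cost of Lookahead in Delay Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much memory does lookahead cost? We consider delay games that are specified by a deterministic parity automaton and won by the delaying player with some lookahead. Let $\mathrm{mem}(d)$ be the least number of states of a winning transducer that emits every output exactly $d$ steps late and has no buffer besides its states. We prove $\mathrm{mem}(d)=2^{hd+o(d)}$, where $h$ is the infimum of the output entropies of winning strategies with constant lookahead. The rate $h$ can be computed to any precision, although it is undecidable whether $h\le 1$.

We also prove a trichotomy: $\mathrm{mem}(d)$ is polynomially bounded, or lies between $2^{d^\varepsilon}$ and $2^{d^{1-\varepsilon}}$ for some $\varepsilon>0$ and all large $d$, or is exponential. All three cases occur, and it is decidable which one applies.

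## 1 Introduction

How much memory does lookahead cost? In a delay game, Player $I$ produces an input sequence and Player $O$ produces an output sequence that lags $d$ letters behind. The lag helps her, since she learns about the future before she moves. But she also has to remember whatever she needs to know about the inputs she has not yet answered.

Delay games go back to Hosch and Landweber [10]. For $\omega$-regular winning conditions, constant lookahead suffices [9], and both the necessary lookahead and the complexity of determining the winner are known for parity automata [11]. Winter and Zimmermann [18] investigated finite-state strategies and distinguished two kinds. A *delay-aware* strategy has free access to the last two blocks of input. A *delay-oblivious* strategy is an ordinary transducer, so everything it stores counts towards its size. We study the second kind, which measures the total storage of a controller whose latency is prescribed.

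For a fixed parity automaton, Winter and Zimmermann show that $O(|\Sigma_I|^d)$ states suffice, by storing the whole lookahead. They observe that this is necessary if Player $O$ has to copy the input, and they propose a systematic study of memory requirements in delay games.

A specification typically admits many outputs, and Player $O$ may prefer those that are cheap to remember. Suppose that both players use three letters and that each output must differ from the corresponding input. Storing the input takes $3^d$ states. Using only two of the output letters takes about $2^d$ states. The optimum is $(3/2)^{d+o(d)}$, and it is attained by answering long blocks with words from a fixed codebook.

We show that codebooks attain the optimal exponential rate for every $\omega$-regular condition that Player $O$ wins with some lookahead. For such conditions, given by deterministic parity automata, our results are as follows.

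- The number of bits needed per letter of lookahead converges to a limit $h$, the infimum of the output entropies of her winning strategies with constant lookahead. The convergence is effective, so $h$ is a computable real (Theorem 1).
- The number of states is polynomially bounded, stretched exponential, or exponential in $d$, and one can decide which (Theorem 2). In particular, no such condition has memory requirements of order $d^{\log d}$ or $2^{d/\log d}$. Growth of roughly $2^{\sqrt d}$ does occur.
- Whether $h\le1$ is undecidable, even for safety conditions (Theorem 4).

One difficulty is that a small transducer need not have few outputs, since its answer to one block may depend arbitrarily on the next block. We deal with this in Section 4, after the definitions in Section 2 and the examples and main statements in Section 3. We compute the rate in Section 5 and prove the trichotomy in Section 6. Section 7 discusses the limits of these results.

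**Related Work.** Our games on sets of profiles are a variant of the reductions to delay-free games in [9, 11, 18]. The existence of controllers under delay is studied in [3, 6]. To our knowledge, the growth of the optimal memory for a fixed condition had been determined only for individual examples.

Ganardi et al. [7] show that testing a sliding window for membership in a regular language takes constant, logarithmic, or linear space. There the correct answer is unique. Here it is chosen by a player with an infinite-horizon objective, and an intermediate regime appears.

For constraints that apply letter by letter, the growth rate of codebooks was determined by McEliece and Posner [14]. Lemma 6 uses the classical greedy covering argument (see [13]). Lemma 7 is in the spirit of Colcombet and Daviaud's approximation of distance automata [5], which also rests on Simon's factorization forests [16]. The descent along ideals in Lemma 13 comes from the theory of limitedness and stabilization [4, 12]. The doubling argument in Lemma 11 adapts an idea from Stoeckl's deterministic streaming lower bound for finding a missing item [17].

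## 2 Preliminaries

Logarithms are to base two. An element $e$ of a semigroup is *idempotent* if $ee=e$. The subsets of a semigroup $M$ form a semigroup $\mathcal P(M)$ under the elementwise product.

### 2.1 Delay Games and Finite-state Strategies

Fix a deterministic parity automaton $\mathfrak A$ over $\Sigma_I\times\Sigma_O$ and let $L=L(\mathfrak A)$. In the game $\Gamma_d(L)$ with lookahead $d\ge1$, Player $I$ builds $\alpha\in\Sigma_I^\omega$, and Player $O$ picks $\beta(i)\in\Sigma_O$ after seeing $\alpha(0)\cdots\alpha(i+d)$. She wins if $\binom{\alpha}{\beta}\in L$. In the notation of [18], this is the constant delay function with $f(0)=d+1$.

We call $L$ *solvable* if she wins $\Gamma_d(L)$ for some $d$. This is decidable, and equivalent to winning for an arbitrary delay function [9]. We assume throughout that $L$ is solvable.

A *transducer* is a deterministic finite automaton over $\Sigma_I$ whose states are labeled by output letters. In $\Gamma_d(L)$, it plays as $\beta(i)$ the label of the state reached on $\alpha(0)\cdots\alpha(i+d)$. Let $\mathrm{mem}(d)$ be the least number of states of a winning transducer, or $\infty$ if there is none. Remembering one output letter shows
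$$\mathrm{mem}(d+1)\le|\Sigma_O|\cdot\mathrm{mem}(d).\tag{1}$$
By (1) and the Büchi–Landweber theorem [2], $\mathrm{mem}(d)$ is finite for all large $d$.

For a strategy $\tau$ of Player $O$, let $Y_\tau(n)$ be the set of factors of length $n$ of its output sequences. The *entropy* of $\tau$ is $\lim_n\frac1n\log|Y_\tau(n)|$. The limit exists by subadditivity.

The letter $c$ denotes positive integers that are computable from $\mathfrak A$. Its value may change from one occurrence to the next.

### 2.2 Profiles

For nonempty $x\in\Sigma_I^n$ and $y\in\Sigma_O^n$, the *profile* $\varphi(x,y)$ maps each state of $\mathfrak A$ to the state reached on $\binom xy$ and the maximal color seen on the way. The profiles form a finite semigroup $S$ with $\varphi(xx',yy')=\varphi(x,y)\varphi(x',y')$. If an infinite word is cut into nonempty factors, their profiles determine whether it is in $L$. If it is, we call the sequence of profiles *accepting*.

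For $Y\subseteq\Sigma_O^n$, define
$$\varphi(x,Y)=\{\varphi(x,y)\mid y\in Y\}\qquad\text{and}\qquad R(x)=\varphi(x,\Sigma_O^{n}).$$
Then $R\colon\Sigma_I^+\to\mathcal P(S)$ is a morphism.

For $\mathcal F\subseteq\mathcal P(S)$, the game $\mathcal G(\mathcal F)$ is played as follows. Player $I$ picks $C_0,C_1,\ldots\in\mathcal F$, and Player $O$ picks $s_i\in C_i$ right after seeing $C_{i+1}$. She wins if $s_0s_1\cdots$ is accepting. A player who cannot move loses. This game is $\omega$-regular, so its winner and a finite-state winning strategy can be computed [2].

**Remark 1.** If Player $O$ wins $\mathcal G(\mathcal F)$ and every member of $\mathcal F'$ contains a member of $\mathcal F$, then she wins $\mathcal G(\mathcal F')$.

### 2.3 Factorization Forests

Let $\psi\colon A^+\to M$ be a morphism to a finite semigroup. A *factorization tree* for a word has its letters as leaves. Every inner node has two children, or has more than two children that all have the same idempotent image. Simon's theorem [16] states that every word has such a tree of height at most $9|M|$.

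**Lemma 1.** *Let $T=9|M|$. Every $w\in A^k$ can be written as*
$$w=w_0\,(u_1v_1u_1')\,w_1\cdots(u_rv_ru_r')\,w_r,$$
*where, for each $j$, the words $u_j,v_j,u_j'$ are nonempty and have the same idempotent image, and where at most $3^Tk^{1-1/(T+1)}$ letters lie outside the $v_j$.*

We call the $v_j$ *cores*.

*Proof.* We prove the bound $3^t\theta$, with $\theta=k^{1-1/(t+1)}$, for words with a tree of height at most $t$. Leaves and binary roots are immediate.

At any other root, call a child *short* if its length is at most $\theta$. The children strictly between the first and the last short child, if there are any, form a core, with these two children as $u$ and $u'$. In any case, at most two short children remain outside this core, and they contribute at most $2\theta$. By induction, a remaining child of length $k_j>\theta$ contributes at most $3^{t-1}k_j^{1-1/t}\le3^{t-1}k_j\theta^{-1/t}$. These terms sum to at most $3^{t-1}\theta$. ∎

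We apply the lemma with $M=\mathcal P(S)$ and write $\kappa=1/(9\cdot2^{|S|}+1)$.

## 3 How Fast Does the Memory Grow?

We begin with three examples. Their lower bounds rest on the following observation.

**Remark 2.** Fix all input letters from position $d$ on. As the first $d$ input letters vary, a transducer with $m$ states produces at most $m$ different words $\beta(0)\cdots\beta(d-1)$.

**Example 1.** Over $\{0,1\}$, Player $O$ has to copy the input up to and including its first $1$. A countdown suffices, and Remark 2 gives $\mathrm{mem}(d)\ge d$. Hence $\mathrm{mem}(d)=\Theta(d)$.

**Example 2.** Over $\{1,2,3\}$, she has to ensure $\beta(i)\ne\alpha(i)$ for all $i$. An output word of length $n$ is correct for a fraction $(2/3)^n$ of the inputs, so $\mathrm{mem}(d)\ge(3/2)^d$. Conversely, a random set of $O(n(3/2)^n)$ words is likely to contain a correct answer to every input of length $n$. She can store her pending answers as indices into such a set. Taking $n\approx\sqrt d$ gives $\mathrm{mem}(d)=(3/2)^{d+o(d)}$.

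**Example 3.** Let $\Sigma_I=\{0,1,\#\}$ and $\Sigma_O=\{0,1\}$. A *record* is a maximal nonempty factor of the input without $\#$. Player $O$ wins if she copies some finite record completely, or copies the first letter of every record.

Let $k(k+1)\le d$ and consider the inputs $w_1\#\cdots w_k\#^\omega$ with $w_j\in\{0,1\}^k$. A fixed output is correct for at most a fraction $(k+1)2^{-k}$ of them. Thus $\mathrm{mem}(d)\ge2^{\Omega(\sqrt d)}$.

For the upper bound, let $k=\lceil\sqrt d\rceil$. She copies first letters until she meets a record of length at most $k$, which she copies completely. Everywhere else she outputs $0$. This requires a buffer of $k+1$ input letters and the positions of the $O(\sqrt d)$ pending ones. Thus $\mathrm{mem}(d)\le2^{O(\sqrt d\log d)}$.

Our main results show that these examples exhibit all possible regimes.

**Theorem 1.** *Let $\mathfrak A$ be a deterministic parity automaton with a solvable language $L$. Let $h$ be the infimum of the entropies of Player $O$'s winning strategies in the games $\Gamma_d(L)$, $d\ge1$. One can compute $c$ and a rational $\gamma>0$ such that*
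$$hd-c\;\le\;\log\mathrm{mem}(d)\;\le\;hd+c\,d^{1-\gamma}\qquad\text{for all }d\ge c.$$
*Moreover, $h$ can be computed from $\mathfrak A$ to any given precision.*

**Theorem 2.** *For $\mathfrak A$ as in Theorem 1, exactly one of the following holds, and it is decidable which.*

1. *There is an $a$ such that $\mathrm{mem}(d)\le d^a$ for all large $d$.*
2. *There is an $\varepsilon>0$ such that $2^{d^\varepsilon}\le\mathrm{mem}(d)\le2^{d^{1-\varepsilon}}$ for all large $d$.*
3. *$h>0$, so that $\mathrm{mem}(d)=2^{\Theta(d)}$.*

## 4 From Transducers to Codebooks

In this section, we separate the infinite game from the task of compressing a single block. All general lower bounds in the paper go through Lemma 3.

### 4.1 Forcing

An *$m$-encoder* of length $n$ is a deterministic automaton over $\Sigma_I$ with layers $0,\ldots,n$ of at most $m$ states each. It starts in layer $0$ and advances one layer per letter. Each state of the last layer, called a *final state*, carries a nonempty list of at most $|S|$ words from $\Sigma_O^n$. The *outputs* on $x$ are the words in the list of the state reached on $x$.

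A set $X\subseteq\Sigma_I^n$ *$m$-forces* $C\subseteq S$ if, for every $m$-encoder, there is an $x\in X$ such that $\varphi(x,y)\in C$ for all outputs $y$ on $x$.

**Remark 3.** Forcing is preserved by enlarging $X$ or $C$ and by decreasing $m$. The set $\{x\}$ $m$-forces $R(x)$ for every $m$. An $m$-encoder has at most $|S|m$ different outputs in total.

**Lemma 2.** *Let $X_j$ $m$-force $C_j$ for $j=1,\ldots,t$. For every $m$-encoder of the combined length there are $x_j\in X_j$ such that every output $y_1\cdots y_t$ on $x_1\cdots x_t$, with $|y_j|=|x_j|$, satisfies $\varphi(x_j,y_j)\in C_j$ for all $j$. In particular, $X_1\cdots X_t$ $m$-forces $C_1\cdots C_t$.*

*Proof.* We use induction on $t$. For each state $p$ in the layer where the last factor begins, start the encoder in $p$ and restrict all lists to the last factor. Since $X_t$ forces $C_t$, we obtain a word $x_t(p)$. Label $p$ with the list reached from $p$ on $x_t(p)$, restricted to the first $t-1$ factors. Apply the induction hypothesis to this shorter encoder, and append $x_t(p)$ for the state $p$ it reaches. ∎

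**Lemma 3.** *If $\mathrm{mem}(d)\le m$ and $\Sigma_I^d$ $m$-forces every member of $\mathcal F$, then Player $O$ wins $\mathcal G(\mathcal F)$.*

*Proof.* Fix a winning transducer with at most $m$ states. For a state $p$ and $x\in\Sigma_I^d$, let $p\cdot x$ be the state reached, and let $\mathrm{out}(p,x)$ be the $d$ labels seen after leaving $p$. On an input $x_0x_1\cdots$ with $|x_i|=d$, let $p_i$ be the state before $x_i$. The answer to $x_i$ is $\mathrm{out}(p_{i+1},x_{i+1})$. Hence the sequence of profiles
$$s_i=\varphi(x_i,\mathrm{out}(p_{i+1},x_{i+1}))$$
is accepting.

Suppose Player $I$ wins $\mathcal G(\mathcal F)$. His choice of $C_i$ depends on $s_0,\ldots,s_{i-2}$. With a fixed dummy $s_{-1}\in S$, write it as $C(g_i)$, where $g_i=s_{-1}s_0\cdots s_{i-2}\in S^i$. Extend $C$ arbitrarily to a map $S^*\to\mathcal F$. We obtain a contradiction by finding an input with $s_i\in C(g_i)$ for all $i$. By König's lemma, it suffices to achieve this for all $i<t$, for each $t$.

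We define words $\xi(p,g)\in\Sigma_I^d$ for $|g|\le t$ by downward induction on $|g|$, arbitrarily for $|g|=t$. For $|g|<t$, unroll the transducer for $d$ steps from $p$, and label each state $p'$ of the last layer with
$$\{\mathrm{out}(p',\xi(p',gs))\mid s\in S\}.$$
This is an $m$-encoder. Let $\xi(p,g)$ be an input on which all its outputs have profiles in $C(g)$.

Now put $x_i=\xi(p_i,g_i)$ for $i\le t$. This is well defined, because $p_i$ and $g_i$ depend only on $x_0,\ldots,x_{i-1}$. For $i<t$, the answer to $x_i$ is $\mathrm{out}(p_{i+1},\xi(p_{i+1},g_is_{i-1}))$. It belongs to the list used in the choice of $x_i$, so $s_i\in C(g_i)$. ∎

### 4.2 Codebooks

A *codebook* is a nonempty set $Y\subseteq\Sigma_O^n$. It is *winning* if Player $O$ wins $\mathcal G(\{\varphi(x,Y)\mid x\in\Sigma_I^n\})$. Let $\mathrm{code}(n)$ be the least size of a winning codebook of length $n$, or $\infty$ if there is none.

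**Lemma 4.** *For $d\ge2n$, we have $\log\mathrm{mem}(d)\le\frac dn\log\mathrm{code}(n)+c(n+\log d)$.*

*Proof.* Let $Y$ be a smallest winning codebook. The transducer cuts the input into blocks $x_i$ of length $n$ and feeds the sets $\varphi(x_i,Y)$ to a finite-state winning strategy, which has at most $c$ states. Having read $x_{i+1}$, it obtains $s_i$ and selects $y_i\in Y$ with $\varphi(x_i,y_i)=s_i$. As $d\ge2n$, this happens before the first letter of $y_i$ is due. It keeps $y_i$ in a queue until the word has been emitted.

The queue has at most $d/n+1$ entries. Apart from it, the transducer stores two input blocks, the state of the strategy, and counters bounded by $d$. ∎

For the converse, say that a codebook $Y$ *escapes* $C\subseteq S$ if $\varphi(x,Y)\not\subseteq C$ for all $x\in\Sigma_I^n$. Let $\mathrm{cov}_C(n)$ be the least size of such a codebook, possibly $\infty$. For $t\ge1$, put
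$$\mathcal F(n,t)=\{C\subseteq S\mid\mathrm{cov}_C(n)>t\}.$$

**Lemma 5.**

1. *If $\mathrm{mem}(n)$ is finite, then Player $O$ wins $\mathcal G(\mathcal F(n,|S|\,\mathrm{mem}(n)))$.*
2. *If she wins $\mathcal G(\mathcal F(n,t))$, then $\mathrm{code}(n)\le2^{|S|}t$.*

*Proof.* 1) If $\mathrm{cov}_C(n)>|S|m$, then the set of all outputs of an $m$-encoder does not escape $C$. So $\Sigma_I^n$ $m$-forces $C$, and Lemma 3 applies.

2) For each $C\notin\mathcal F(n,t)$, including $C=\emptyset$, take a codebook of size at most $t$ that escapes $C$. Let $Y$ be their union. For every $x$, the codebook $Y$ does not escape $\varphi(x,Y)$, so this set is in $\mathcal F(n,t)$. By Remark 1, $Y$ is winning. ∎

**Corollary 1.** *We have $h=\inf_n\frac1n\log\mathrm{code}(n)=\lim_d\frac1d\log\mathrm{mem}(d)$, and $\log\mathrm{mem}(d)\ge hd-c$ for all $d$.*

*Proof.* Let $h'$ be the infimum in the statement. The strategy in Lemma 4 has entropy at most $\frac1n\log\mathrm{code}(n)$, so $h\le h'$.

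Conversely, let $\tau$ win $\Gamma_d(L)$ and let $n\ge d$. Then $Y=Y_\tau(n)$ is winning: Player $O$ replaces each $C_i$ by a word $x_i$ with $\varphi(x_i,Y)=C_i$ and runs $\tau$. Hence $h'\le h$.

Lemma 5 gives $\mathrm{code}(d)\le2^{|S|}|S|\,\mathrm{mem}(d)$, which yields the lower bound. Lemma 4 gives $\limsup_d\frac1d\log\mathrm{mem}(d)\le h$. ∎

## 5 Computing the Rate

Corollary 1 approximates $h$ from above, but does not say when the approximation is good. We now show that long codebooks are not much better than short ones. The first step sorts input blocks by how expensive each profile is.

**Lemma 6.** *For $\ell\ge2$, there is a partition of $\Sigma_I^\ell$ into at most $\ell^c$ classes $X$, each with a function $\mathrm{cost}_X\colon S\to\{0,\ldots,c\ell\}\cup\{\infty\}$, such that for every $s\in S$:*

1. *For all $x\in X$, $\mathrm{cost}_X(s)$ is finite if and only if $s\in R(x)$.*
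2. *If it is finite, then some $Y$ with $|Y|\le2^{\mathrm{cost}_X(s)}$ satisfies $s\in\varphi(x,Y)$ for all $x\in X$.*
3. *For every $y$, at most a fraction $\ell^c2^{-\mathrm{cost}_X(s)}$ of the $x\in X$ satisfy $\varphi(x,y)=s$.*

*Proof.* Let $V$ be the set of words not yet assigned to a class. For each $s$, say that $y$ *serves* $x$ if $\varphi(x,y)=s$. Order $\Sigma_O^\ell$ greedily, so that each word serves as many previously unserved elements of $V$ as possible. The numbers of newly served elements do not increase. Hence no word serves more than $|V|/j$ of the elements that are unserved before step $j$.

Let $j_s(x)$ be the step in which $x$ is first served, or $\infty$. The vector $(\lceil\log j_s(x)\rceil)_{s\in S}$ takes at most $B=(\lceil\ell\log|\Sigma_O|\rceil+2)^{|S|}$ values. Let $\mathrm{cost}_X$ be a most frequent value, and let $X\subseteq V$ be the set of words having it.

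Item 1 is clear, and the first $2^{\mathrm{cost}_X(s)}$ words of the greedy order witness Item 2. If $\mathrm{cost}_X(s)$ is finite, then $j_s(x)>2^{\mathrm{cost}_X(s)-1}$ for all $x\in X$. So every $y$ serves at most $2|V|2^{-\mathrm{cost}_X(s)}$ elements of $X$. Item 3 follows from $|X|\ge|V|/B$.

Remove $X$ from $V$ and repeat. After at most $B\ell\ln|\Sigma_I|+1$ rounds, $V$ is empty. ∎

**Lemma 7.** *For all $k\ge c$, all $k'\ge k$ with $k'\equiv k\pmod{k!}$, and all $C\subseteq S$,*
$$\frac{\log\mathrm{cov}_C(k^2)}{k^2}\le\frac{\log\mathrm{cov}_C(kk')}{kk'}+ck^{-\kappa}.$$

*Proof.* Apply Lemma 6 with $\ell=k$ and treat the classes as letters. An *assignment* for $w=X_1\cdots X_t$ is a sequence $s_1,\ldots,s_t$ of profiles. It has product $s_1\cdots s_t$ and cost $\sum_i\mathrm{cost}_{X_i}(s_i)$. Let $\mathrm{val}(w)$ be the least cost of an assignment with product outside $C$, possibly $\infty$. Let $\mathrm{val}(t)$ be its maximum over all $w$ of length $t$. We claim
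$$\mathrm{val}(t)-ct\log k\;\le\;\log\mathrm{cov}_C(kt)\;\le\;\mathrm{val}(t)+ct\log k.\tag{2}$$

For the upper bound, take an optimal assignment for each of the at most $k^{ct}$ words $w$, and concatenate the sets given by Item 2. The union of these codebooks escapes $C$. For the lower bound, fix $w$ and $y\in\Sigma_O^{kt}$. Summing the bounds from Item 3 over all assignments shows that $\varphi(x,y)\notin C$ for at most a fraction $(|S|k^c)^t2^{-\mathrm{val}(w)}$ of the $x\in X_1\cdots X_t$.

Next, take $w$ of length $k$ with $\mathrm{val}(w)=\mathrm{val}(k)$. Map each word over the classes to the set of products of its finite-cost assignments. This is a morphism to $\mathcal P(S)$, and we factorize $w$ according to Lemma 1. For $k\ge c$, the total length $k_0$ of the cores is positive. Replace every core $v$ by $v^j$, where $j=1+(k'-k)/k_0$. The resulting word $w'$ has length $k'$, and $j\ge k'/k$.

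We turn a finite-cost assignment for $w'$ into one for $w$ with the same product. Consider a factor $uv^ju'$, where $u,v,u'$ have the idempotent image $E$. Keep the assignment of the cheapest copy of $v$. Within the factor, the products before and after this copy both lie in $E$. So they are realized by finite-cost assignments for $u$ and for $u'$. Outside these factors, keep the assignment unchanged.

At most $ck^{1-\kappa}$ letters of $w$ lie outside the cores, and each costs at most $ck$. Therefore
$$\mathrm{val}(k)\le\mathrm{val}(w')/j+ck^{2-\kappa}\le\tfrac k{k'}\mathrm{val}(k')+ck^{2-\kappa}.$$
Divide by $k^2$ and apply (2) on both sides. ∎

*Proof of Theorem 1.* The lower bound is part of Corollary 1. For the upper bound, let $k\ge c$. By Corollary 1, there is a $k'$ as in Lemma 7 with
$$\log(|S|\,\mathrm{mem}(kk'))\le kk'(h+k^{-\kappa}).$$
Let $c_0$ be the constant of Lemma 7, and define $t$ by $\log t=k^2(h+(c_0+1)k^{-\kappa})$. Then $\mathcal F(k^2,t)\subseteq\mathcal F(kk',|S|\,\mathrm{mem}(kk'))$. The two parts of Lemma 5 yield
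$$\log\mathrm{code}(k^2)\le k^2(h+ck^{-\kappa}).$$
Given $d\ge c$, apply Lemma 4 with $n=k^2$ and $k=\lfloor d^{1/3}\rfloor$. This proves the upper bound with $\gamma=\kappa/3$.

Finally, it is decidable whether a given transducer wins $\Gamma_d(L)$. So $\mathrm{mem}(d)$ can be computed for $d\ge c$ by enumeration, and $\frac1d\log\mathrm{mem}(d)$ is within $cd^{-\gamma}$ of $h$. ∎

## 6 Proving the Trichotomy

Theorem 1 already provides the gap below exponential growth. It remains to decide whether $h=0$, and to establish and decide the gap above polynomial growth.

### 6.1 Deciding Whether the Rate Is Zero

Intuitively, the rate is zero if Player $O$ can produce almost all of her output without looking at the input.

Let $E$ be an idempotent in the image of $R$. Call $s\in E$ *blind* if there is a $\beta\in\Sigma_O^\omega$ such that
$$s\in E\,\varphi\big(x,\beta(0)\cdots\beta(|x|-1)\big)\,E\qquad\text{for all $x$ with }R(x)=E.$$
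This is expressible in monadic second-order logic over $(\mathbb N,<)$ and hence decidable [1]. Let $E^\flat$ be the set of blind elements of $E$, and fix a witness $\beta_{E,s}$ for each of them.

A *marking* of an input word is a factorization into unmarked letters and at least one marked factor, where every marked factor has an idempotent image under $R$. Its *value* is the product obtained by taking $R(a)$ for an unmarked letter $a$ and $R(v)^\flat$ for a marked factor $v$. Let $\mathcal M(n)$ be the set of values of markings of words of length $n$.

**Lemma 8.** *We have $h=0$ if and only if Player $O$ wins $\mathcal G(\mathcal M(n))$ for infinitely many $n$. This is decidable.*

*Proof.* The words having a marking of a given value form an effectively regular language. So the sequence $\mathcal M(n)$ is effectively ultimately periodic, which gives decidability.

Assume that she wins for infinitely many $n$, and take a large such $n$. Factorize $x\in\Sigma_I^n$ by Lemma 1 with respect to $R$, and mark the factors $uvu'$. If such a factor has image $E$, then every $s\in E^\flat$ is realized on it by answering $v$ with a prefix of $\beta_{E,s}$ and answering $u$ and $u'$ suitably.

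Let $Y$ consist of the words of length $n$ that are concatenations of at most $cn^{1-\kappa}$ factors, each a letter or a prefix of some $\beta_{E,s}$. We have shown that every $\varphi(x,Y)$ contains a member of $\mathcal M(n)$, so $Y$ is winning. As $\log|Y|=O(n^{1-\kappa}\log n)$, we obtain $h=0$.

Conversely, assume $h=0$. If $s\in E\setminus E^\flat$, then every $\beta$ is refuted by some $x$ with $R(x)=E$. By König's lemma, words $x$ of bounded length suffice, and all powers of $x$ refute $\beta$ as well. Hence there is an $\ell$, common to all $E$ and $s$, with the following properties. Each set $X_E=\{x\in\Sigma_I^\ell\mid R(x)=E\}$ is nonempty. For all $s\in E\setminus E^\flat$ and $y\in\Sigma_O^\ell$, some $x\in X_E$ satisfies $s\notin E\varphi(x,y)E$.

Let $R(v)=E$, fix an output word, and draw $vx_1\cdots x_j$ uniformly from $vX_E^j$. The resulting profile lies in $E$. It can equal $s$ only if $s\in E\varphi(x_i,y_i)E$ for all $i<j$, where $y_i$ is the corresponding part of the output. So it lies outside $E^\flat$ with probability at most $|S|(1-|\Sigma_I|^{-\ell})^{j-1}$. A union bound over the outputs of an encoder yields an $\varepsilon>0$ such that $vX_E^j$ $\lfloor2^{\varepsilon j}\rfloor$-forces $E^\flat$ for all large $j$.

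Now fix $n$. In a marking of length $n$ with $r$ marked factors, replace each marked factor $v$ by the set $vX_{R(v)}^{j\cdot n!/r}$. The resulting words have length $d=n+j\cdot n!\cdot\ell$, whatever the marking. By Lemma 2 and Remark 3, $\Sigma_I^d$ $\lfloor2^{\varepsilon j}\rfloor$-forces every member of $\mathcal M(n)$ for large $j$. Since $h=0$, we also have $\mathrm{mem}(d)\le2^{\varepsilon j}$ for large $j$. By Lemma 3, Player $O$ wins $\mathcal G(\mathcal M(n))$. ∎

### 6.2 Polynomial Memory

A finite word has *period* $N$ if any two of its letters at distance $N$ agree. This includes all words of length at most $N$. A word is *$(N,K)$-simple* if it is a concatenation of at most $K$ words of period $N$. Let $Y_{N,K}(n)$ be the set of $(N,K)$-simple output words of length $n$.

**Lemma 9.** *Given $N$ and $K$, it is decidable whether $Y_{N,K}(n)$ is winning for infinitely many $n$. If it is, then $\mathrm{mem}(d)$ is polynomially bounded for all large $d$.*

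*Proof.* The simple words form a regular language. Fix a deterministic automaton $\mathfrak B$ for it. Consider the set of pairs $(q,s)$ such that some $y$ leads $\mathfrak B$ to $q$ and satisfies $\varphi(x,y)=s$. This set can be updated letter by letter as $x$ is read, and it determines $\varphi(x,Y_{N,K}(|x|))$. So the set of $n$ for which $Y_{N,K}(n)$ is winning is effectively ultimately periodic.

If this set is infinite, it contains an $n$ with $d/3\le n\le d/2$ for all large $d$. We use the transducer of Lemma 4, but do not store the input blocks. Instead, for each pair $(q,s)$ as above with $q$ accepting, we maintain one witness $y$. This is possible because prefixes of simple words are simple. A simple word takes $O(\log d)$ bits, and the queue has at most four entries. So $O(\log d)$ bits suffice. ∎

The main step is the following strong converse.

**Theorem 3.** *From $\mathfrak A$ as in Theorem 1, one can compute $N$ and $K$ with the following property. Suppose that for every $\varepsilon>0$ there are infinitely many $d$ with $\mathrm{mem}(d)<2^{d^\varepsilon}$. Then $Y_{N,K}(n)$ is winning for infinitely many $n$.*

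We prove this by collecting sets of profiles that Player $I$ can force on short words. Whenever he cannot shrink such a set by repetition, we extract a fixed output word that prevents him from doing so. These words become the periodic parts of Player $O$'s answers.

Assume the hypothesis of the theorem. The family $\mathcal R_n=\{R(x)\mid x\in\Sigma_I^n\}$ is the $n$-th power of $\mathcal R_1$. So we can compute an $N_0$ with $\mathcal R_{jN_0}=\mathcal R_{N_0}$ for all $j\ge1$. By the hypothesis and (1), there are multiples $d_i$ of $N_0$ and integers $k_i\ge2$ with
$$\mathrm{mem}(d_i)\le2^{k_i}\qquad\text{and}\qquad\log d_i/\log k_i\to\infty.$$

Call a sequence $(a_i)$ *small* if $a_i\le k_i^{O(1)}$, and *large* if $\log a_i/\log k_i\to\infty$. A sequence without a small subsequence is large. Products of small sequences are small, and a large sequence divided by a small one is large.

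### 6.3 Scaffolds

An *$r$-track word* is a nonempty word $z$ over $\Sigma_O^r$, viewed as $r$ output words of equal length. For $r=0$, it is just a length. For $x\in\Sigma_I^{|z|}$, let $\eta(x,z)\in S^r$ be the tuple of profiles of $x$ with the tracks of $z$.

A *label* is an element of the semigroup $M_r=\mathcal P(S)\times S^r$. We say that $z$ *$m$-forces* $(C,e)$ if $\{x\mid\eta(x,z)=e\}$ $m$-forces $C$. By Lemma 2, forced labels multiply under concatenation. The map
$$\mathrm{base}(z)=\{(R(x),\eta(x,z))\mid x\in\Sigma_I^{|z|}\}$$
is a morphism to $\mathcal P(M_r)$, and $z$ $m$-forces every label in $\mathrm{base}(z)$ for every $m$.

A *scaffold* $Z$ assigns to infinitely many indices $i$ a finite sequence $Z_i$ of $r$-track words, called *bricks*. We require that all brick lengths are multiples of $N_0$, that the maximal brick length is small, and that the number of bricks is large. For example, $k_i^{\,i}$ bricks of length $N_0$ form a scaffold without tracks.

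A *segment* is a nonempty sequence of consecutive bricks, identified with its concatenation. A *coarsening* of $Z$ is a scaffold obtained by discarding indices, restricting each remaining $Z_i$ to a segment, and merging consecutive bricks.

The scaffold $Z$ *carries* $H\subseteq M_r$ if $H\subseteq HH$ and, for every $i$, every brick of $Z_i$ $2^{k_i}$-forces every label in $H$. Then every segment forces these labels too, so every coarsening carries $H$. Unions of carried sets are carried. We call $(Z,H)$ *saturated* if

- $H$ is a subsemigroup of $M_r$ that is carried by $Z$,
- $\mathrm{base}(z)\subseteq H$ for every brick $z$, and
- every set carried by a coarsening of $Z$ is contained in $H$.

These properties persist when $Z$ is coarsened.

**Lemma 10.** *Every scaffold has a coarsening $Z$ such that $(Z,H)$ is saturated for some $H$.*

*Proof.* For each index $i$, take a factorization tree of the sequence of bricks with respect to $\mathrm{base}$, of height at most $T=9|\mathcal P(M_r)|$. Let $a_{i,t}$ be the maximal number of bricks below a node of height at most $t$. After discarding indices, each sequence $(a_{i,t})_i$ is small or large. It is small for $t=0$ and large for $t=T$.

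Consider the least $t$ for which it is large. A node attaining $a_{i,t}$ has a large number of children, each consisting of a small number of bricks. For almost all $i$, these children therefore share an idempotent base. After discarding indices, this base is a fixed set $B$. The children form a coarsening that carries $B$, and all bricks of all its coarsenings have base $B$.

Among these coarsenings and the sets they carry, choose $Z$ and $H$ with $|H|$ maximal. If a coarsening of $Z$ carries $H'$, then it carries $H\cup H'$, so $H'\subseteq H$. In particular, $B\subseteq H$. Merging bricks in pairs gives a coarsening that carries $HH$, so $HH\subseteq H$. ∎

Let $(Z,H)$ be saturated. An idempotent $(C,e)\in H$ is *reducible* if $H$ contains a label $(C',e)$ with $C'=CC'C\subsetneq C$. Otherwise, it is *irreducible*.

Fix an irreducible idempotent $(C,e)$ and some $s\in C$. For a segment $z$ of $Z_i$ and $y\in\Sigma_O^{|z|}$, let
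$$X(z,y)=\{x\mid\eta(x,z)=e\text{ and }s\notin C\varphi(x,y)C\}.$$
We say that $y$ *guards* $z$ if there is no subsegment $z'$ of $z$, with corresponding factor $y'$ of $y$, such that $X(z',y')$ $2^{k_i}$-forces $C$. Let $t_i$ be the maximal number of bricks in a segment of $Z_i$ that has a guard, or $0$ if there is none.

**Lemma 11.** *The sequence $(t_i)$ is large.*

*Proof.* Otherwise, it is small after discarding indices. Put $U=\{u\in C\mid s\notin CuC\}$. We have $CU\cup UC\subseteq U$, and $U\neq C$ because $s\in C=CCC$. We claim that every segment of $Z_i$ with
$$a_i=|S|(k_i+1)^2(t_i+1)$$
bricks $2^{k_i}$-forces $(U,e)$.

The claim implies the lemma. Choose $q$ such that $U^q$ is idempotent. As $(a_i)$ is small, merging $qa_i$ bricks at a time gives a coarsening that carries $\{(U^q,e)\}$. Hence $(U^q,e)\in H$, and so $(CU^qC,e)\in H$. Since $CU^qC\subseteq U\subsetneq C$, this contradicts irreducibility.

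To prove the claim, write $k=k_i$. Divide the segment into $k+1$ *phases*, and each phase into $|S|(k+1)$ *groups* of $t_i+1$ bricks. No group has a guard. Fix a $2^k$-encoder.

Let $p$ be a state at a phase boundary with $j\ge1$ phases remaining. Let $\mathrm{Reach}(p)$ be the set of final states $f$ for which there is an input $x$ for the remaining phases such that

- $x$ leads from $p$ to $f$ and has $\eta$-value $e$, and
- $\varphi(x,y)\in C$ for the corresponding suffix $y$ of every word in the list of $f$.

Call $p$ *finished* if, for some such $f$ and $x$, all these profiles even lie in $U$. For $j=0$, put $\mathrm{Reach}(p)=\{p\}$ and call $p$ unfinished.

We show by induction on $j$ that $p$ is finished or $|\mathrm{Reach}(p)|\ge2^j$. As there are at most $2^k$ final states, the initial state is then finished, which proves the claim.

The case $j=0$ is clear. Let $j\ge1$ and $|\mathrm{Reach}(p)|<2^j$. For each state $p'$ at the next phase boundary, we select a final state $\sigma(p')\in\mathrm{Reach}(p')$.

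1. If $p'$ is finished, select a final state witnessing this.
2. Otherwise, if $\mathrm{Reach}(p')\not\subseteq\mathrm{Reach}(p)$, select one outside $\mathrm{Reach}(p)$.
3. For each remaining $p'$, the induction hypothesis shows that $\mathrm{Reach}(p')$ contains more than half of $\mathrm{Reach}(p)$. There are at most $2^k$ such sets, and $k+1$ random elements of $\mathrm{Reach}(p)$ miss a given one with probability less than $2^{-k-1}$. So some set $W$ of at most $k+1$ final states meets all of them. Select $\sigma(p')$ in $W$.

If the third case does not occur, let $W=\emptyset$. The lists of the states in $W$ contain at most $|S|(k+1)$ words. Assign to each such word $y$ its own group in the current phase. The restriction of $y$ does not guard this group. Hence the group has a subsegment $z'$ such that $X(z',y')$ forces $C$, where $y'$ is the corresponding factor of $y$. On $z'$, we allow the inputs in $X(z',y')$. On each remaining brick of the phase, we allow all inputs with $\eta$-value $e$. These force $C$ as well, since $(C,e)\in H$.

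Consider the encoder that starts in $p$, reads the current phase, and labels each $p'$ with the list of $\sigma(p')$ restricted to this phase. Lemma 2 yields an allowed input, leading to some $p'$, such that every word in the list of $\sigma(p')$ has a profile in $C$ on each part of the phase. Extend this input by one that witnesses the selection of $\sigma(p')$. Since $(C,e)$ is idempotent, we obtain $\sigma(p')\in\mathrm{Reach}(p)$. This excludes the second case.

In the first case, $p$ is finished because $CU\subseteq U$. In the third case, consider any word in the list of $\sigma(p')$. On its own subsegment $z'$, it has a profile $u\in C$ with $s\notin CuC$, that is, $u\in U$. On all other parts its profile is in $C$. So its profile on the remaining phases is in $U$, and $p$ is finished. ∎

We now record the guards as additional tracks. For $r'\ge r$, let $\pi\colon M_{r'}\to M_r$ delete the profiles of the last $r'-r$ tracks.

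**Lemma 12.** *Let $(Z,H)$ be saturated with $r$ tracks. There is a saturated $(Z',H')$ with $r'$ tracks, $r\le r'\le r+|S||M_r|$, such that:*

1. *$\pi(H')\subseteq H$.*
2. *If $(C,e')\in H'$ projects to an irreducible idempotent of $H$, then for every $s\in C$ some component $u$ of $e'$ satisfies $s\in CuC$.*

*Proof.* Go through the pairs consisting of an irreducible idempotent $(C,e)$ and an element $s\in C$. For each pair, use Lemma 11 to restrict the scaffold to guarded segments with a large number of bricks. Saturation is preserved, and restrictions of earlier guards remain guards. Add all guards as new tracks, and apply Lemma 10 to obtain $(Z',H')$.

Deleting the new tracks from $Z'$ gives a coarsening of $Z$ that carries $\pi(H')$. This proves Item 1.

For Item 2, let $u$ be the component of $e'$ that belongs to the guard for $\pi(C,e')$ and $s$. A brick of $Z'$ consists of a subsegment $z$ of the guarded segment together with the new tracks. Let $y$ be the factor of this guard on $z$. The inputs with $\eta$-value $e'$ on the brick force $C$. If $s\notin CuC$, they all belong to $X(z,y)$, which contradicts the definition of a guard. ∎

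### 6.4 Constructing Simple Answers

Let $D=2^{|S|}$. Start with a saturated pair $(Z,H_0)$ without tracks, so that $H_0\subseteq\mathcal P(S)$. Apply Lemma 12 $D$ times. We obtain semigroups $H_j\subseteq M_{r_j}$ for $j\le D$, where the $r_j$ have computable upper bounds.

Let $z$ be a shortest $r_D$-track word whose length is a multiple of $N_0$ and that satisfies $\mathrm{base}(z)\subseteq H_D$. Such words exist by saturation. Since $\mathrm{base}$ is a morphism, the length $N=|z|$ is at most $N_0|\mathcal P(M_{r_D})|$. So $N$ has a computable upper bound too.

**Lemma 13.** *There is a computable $K$ such that, for every input word $x$ whose length is a positive multiple of $N$, the set $\varphi(x,Y_{N,K}(|x|))$ contains a member of $H_0$.*

*Proof.* A *piece of level $j$* is an input word $x$ whose length is a positive multiple of $N$, together with a label $(C,e)\in H_j$. Here $e$ must consist of the profiles of $x$ with the first $r_j$ tracks of $z^{|x|/N}$. The piece is *$K$-cheap* if $C\subseteq\varphi(x,Y_{N,K}(|x|))$. We concatenate pieces of the same level by multiplying their labels, and the parameters $K$ then add up. By Item 1 of Lemma 12, projecting the label turns a piece into one of any lower level.

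A sequence of pieces of level $j\ge1$ is *tame* if no nonempty contiguous subsequence has a label that projects to a reducible idempotent of $H_{j-1}$.

*Tame sequences are cheap.* Let $T=9|M_{r_{j-1}}|$. We show that the concatenation of a nonempty tame sequence of $K$-cheap pieces is $3^TK$-cheap. Take a factorization tree with respect to the projected labels. We prove that nodes of height $t$ are $3^tK$-cheap. This is clear for leaves and binary nodes.

At any other node, all children have the same idempotent projected label $(C,e)$, which is irreducible by tameness. The children other than the first and the last form a piece with a label $(C,e')\in H_j$ that projects to $(C,e)$. By Item 2 of Lemma 12, every $s\in C$ equals $aub$ for some $a,b\in C$ and some component $u$ of $e'$. We realize $a$ and $b$ on the first and the last child by induction. We realize $u$ in between by a track of a power of $z$, which has period $N$. This takes at most $2\cdot3^{t-1}K+1\le3^tK$ periodic factors.

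*Reductions decrease the rank.* The *rank* of $C\subseteq S$ is the size of the ideal it generates in $\mathcal P(S)$. It lies between $1$ and $D$, and the rank of a product is at most that of each factor.

If $C$ is idempotent and $C'=CC'C\subsetneq C$, then $C'$ has strictly smaller rank than $C$. Otherwise, $C'$ would be a factor of the identity $C$ in the finite monoid $C\,\mathcal P(S)\,C$, and hence a unit. Some power of $C'$ would then equal $C$. But $C'C'\subseteq CC'=C'$, so all powers of $C'$ are contained in $C'$. The rank of a piece is the rank of the first component of its label.

*Decomposing the input.* Cut $x$ into words $x'$ of length $N$, labeled by $(R(x'),\eta(x',z))\in H_D$. These are $1$-cheap pieces of level $D$ and rank at most $D$.

Suppose we have a sequence of $K_j$-cheap pieces of level $j\ge1$ and rank at most $j$. Repeatedly cut off the shortest prefix that is not tame, until the rest is tame. Set this rest aside. If it is nonempty, it is $3^TK_j$-cheap.

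Each prefix that was cut off consists of a tame sequence and one more piece. So it is $K_{j-1}$-cheap for $K_{j-1}=(3^T+1)K_j$. By minimality, it has a suffix whose projected label is a reducible idempotent $(C,e)$. Thus its own projected label is $\mu\cdot(C,e)$, where $\mu\in H_{j-1}$ or $\mu$ is absent. Relabel the prefix by $\mu\cdot(C',e)\in H_{j-1}$, where $C'$ witnesses reducibility. This makes it a single piece of level $j-1$. It is still $K_{j-1}$-cheap, as $C'\subseteq C$. Its rank is smaller than that of $C$, and hence at most $j-1$.

There are no pieces of rank $0$, so nothing remains after $D$ rounds. Hence $x$ is the concatenation of the at most $D$ nonempty rests that were set aside. Projecting them to level $0$ and concatenating them proves the lemma. All parameters are bounded in terms of $|S|$ and the $r_j$. ∎

*Proof of Theorem 3.* Let $\mathcal F=\{CC'\mid C\in H_0,\ C'\in\mathcal R_{N_0}\}$. For a sufficiently large index $i$ of $Z$, a brick of $Z_i$ has some length $\ell<d_i$. The set $\Sigma_I^\ell$ $2^{k_i}$-forces every $C\in H_0$. As $d_i-\ell$ is a positive multiple of $N_0$, every $C'\in\mathcal R_{N_0}$ equals $R(x)$ for some $x$ of length $d_i-\ell$. By Lemma 2, $\Sigma_I^{d_i}$ $2^{k_i}$-forces every member of $\mathcal F$. By Lemma 3, Player $O$ wins $\mathcal G(\mathcal F)$.

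Now let $n=qN+N_0$ with $q\ge1$, and let $x\in\Sigma_I^n$. Apply Lemma 13 to the first $qN$ letters. Every answer to the last $N_0\le N$ letters has period $N$. So $\varphi(x,Y_{N,K+1}(n))$ contains a member of $\mathcal F$, and $Y_{N,K+1}(n)$ is winning by Remark 1.

Finally, replace $K$ by $K+1$, and replace $N$ by the factorial of its computable upper bound. The latter only enlarges the codebooks. ∎

*Proof of Theorem 2.* The three cases exclude each other. If the hypothesis of Theorem 3 holds, then Lemma 9 yields the first case. Otherwise, there is an $\varepsilon>0$ with $\mathrm{mem}(d)\ge2^{d^\varepsilon}$ for all large $d$. Then Theorem 1 yields the second case if $h=0$, and the third if $h>0$.

The third case is decidable by Lemma 8. The first case implies the hypothesis of Theorem 3. Hence it holds if and only if $Y_{N,K}(n)$ is winning for infinitely many $n$, with $N$ and $K$ from that theorem. This is decidable by Lemma 9. ∎

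## 7 Discussion

The rate can be approximated and compared with zero. We now show that it cannot be compared with one. We use the following result [8, 15]: given a probabilistic finite automaton with rational transition probabilities, it is undecidable whether some word $w$ has acceptance probability $P(w)>1/2$.

**Theorem 4.** *It is undecidable whether $h\le1$, even for deterministic safety automata whose game Player $O$ wins without lookahead.*

*Proof.* Take a probabilistic automaton over an alphabet $A$ whose transition probabilities are multiples of $1/q$. Let $G=\mathbb Z_q\times\mathbb Z_4$, $\Sigma_I=(A\cup\{\#\})\times G$, and $\Sigma_O=G$. The safety automaton has the same states and an additional rejecting sink. In each step, it adds the two players' elements of $G$ to obtain a pair $(g_1,g_2)$.

- On $a\in A$, it enters the sink for two of the four values of $g_2$. Otherwise, it simulates a transition on $a$, using $g_1$ as the source of randomness.
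- On $\#$, it enters the sink for three values of $g_2$ if the current state is accepting in the probabilistic automaton, and for one value if not. Otherwise, it returns to the initial state.

Player $O$ controls the sum, so she wins without lookahead. If either player's elements of $G$ are uniformly random and the other's are fixed, then a letter from $A$ is survived with probability $1/2$. A letter $\#$ that follows a word $w$ read from the initial state is survived with probability $3/4-P(w)/2$.

Suppose $P(w)\le1/2$ for all $w$. From any state other than the sink, a random output survives a given input of length $n$ with probability at least $2^{-n-1}$, since only the first $\#$ can have a survival probability below $1/2$. By a union bound, some codebook of size $O(n2^n)$ contains a surviving answer for every such state and every input. This codebook is winning, so $h\le1$.

Suppose $P(w)>1/2$ for some $w$. Let $d=j(|w|+1)$, and consider inputs with first components $(w\#)^j$ and uniformly random second components. A fixed output survives with probability $2^{-d}(3/2-P(w))^j$. Remark 2 gives $\mathrm{mem}(d)\ge2^d(3/2-P(w))^{-j}$, so $h>1$. ∎

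Our results also refine the comparison of the two kinds of strategies in [18]. There, a delay-aware strategy is made delay-oblivious by storing the entire lookahead. Lemma 4 and Theorem 1 show that the optimal rate is attained by buffering only $O(d^{2/3})$ input letters and spending the rest of the memory on a queue of codewords. For polynomial memory, even this buffer is too large. By Theorem 3, whenever polynomial memory is possible, it is achieved by answering each block with boundedly many factors of a fixed period.

## 8 Conclusion

For solvable $\omega$-regular delay games, we have determined how the size of an optimal delay-oblivious strategy grows with the lookahead. Its exponential rate is a computable entropy, and its growth falls into one of three effectively distinguishable regimes.

Several questions remain. Our procedure for recognizing polynomial memory is non-elementary, because each application of Lemma 12 may increase the number of tracks exponentially. We do not know the true complexity of this problem. We also do not know whether bounded memory is decidable, or whether $\log\log\mathrm{mem}(d)/\log d$ always converges in the intermediate regime. Finally, the proofs of Theorems 1 and 2 use the parity automaton mainly through its profiles and the games $\mathcal G(\mathcal F)$. This suggests extending them to quantitative conditions that admit an aggregation in the sense of [18].

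## References

1. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press, 1962.
2. J. R. Büchi and L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.
3. M. Chen, M. Fränzle, Y. Li, P. N. Mosaad, and N. Zhan. What's to come is still unsure: Synthesizing controllers resilient to delayed interaction. In *ATVA*, 2018.
4. T. Colcombet. The theory of stabilisation monoids and regular cost functions. In *ICALP*, 2009.
5. T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In *STACS*, 2013.
6. M. Fränzle, P. Kröger, S. Winter, and M. Zimmermann. On the existence of reactive strategies resilient to delay. arXiv:2305.19985.
7. M. Ganardi, D. Hucke, M. Lohrey, K. Mamouras, and T. Starikovskaya. Regular languages in the sliding window model. *TheoretiCS*, 2025. arXiv:2402.13385.
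8. H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In *ICALP*, 2010.
9. M. Holtmann, Ł. Kaiser, and W. Thomas. Degrees of lookahead in regular infinite games. *Log. Methods Comput. Sci.* 8(3), 2012.
10. F. A. Hosch and L. H. Landweber. Finite delay solutions for sequential conditions. In *ICALP*, 1972.
11. F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Log. Methods Comput. Sci.* 12(3), 2016.
12. H. Leung. Limitedness theorem on finite automata with distance functions: An algebraic proof. *Theoret. Comput. Sci.* 81, 1991.
13. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
14. R. J. McEliece and E. C. Posner. Hide and seek, data storage, and entropy. *Ann. Math. Statist.* 42, 1971.
15. A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
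16. I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.
17. M. Stoeckl. Streaming algorithms for the missing item finding problem. In *SODA*, 2023. arXiv:2211.05170.
18. S. Winter and M. Zimmermann. Finite-state strategies in delay games (full version). arXiv:1704.08887.
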